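\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{mainthm}{Main Result}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title[Feasible sets for supermodular games]{Feasible sets on which supermodular games have Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Players with real strategies share a feasible set $S$. We ask when every game on $S$ with increasing differences, and with payoffs upper semicontinuous in one's own strategy, has a pure Nash equilibrium. For a planar convex body, this holds exactly when $S$ contains the meet or the join of any two of its points, or has a point from which nobody can move. It holds on a disc and fails on a three-dimensional ball. We also study the sets for which the property survives every restriction of the individual strategy sets. The finite ones are described by forbidden submatrices for two players, and are coNP-complete to recognize for three.
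\end{abstract}
\maketitle

\section{Introduction}
This note is about the hypothesis, standard in the theory of supermodular games, that the feasible strategy profiles form a sublattice. Let $N$ be a set of players with real strategies, and let $S\subset\R^N$ be a nonempty compact set of feasible profiles. By a \emph{game on $S$} we mean a family of payoffs $f_i:S\to\R$ that have increasing differences and are upper semicontinuous in the player's own strategy (Definition \ref{df:game}). Call $S$ \emph{solvable} if every game on $S$ has a pure Nash equilibrium.

Two classical theorems give equilibria when $S$ is not a product. The first is due to Topkis \cite{Top79}, \cite[Theorem 4.2.1]{Top98}, and builds on Zhou \cite{Zho94}. It is the scalar case of the main theorem of Yu \cite[Theorem 4.2]{Yu24}.

\begin{ft}[Topkis]\label{ft:Topkis}
If $N$ is finite and $S$ is a sublattice, then the equilibria of every game on $S$ form a nonempty complete lattice.
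\end{ft}

\begin{ft}[Rosen, {\cite[Theorem 1]{Ros65}}]\label{ft:Rosen}
If $N$ is finite and $S$ is convex, then an equilibrium exists for all continuous payoffs that are concave in the player's own strategy.
\end{ft}

Fact \ref{ft:Topkis} does not cover a common budget, and Fact \ref{ft:Rosen} does not cover non-concave payoffs. Recent extensions keep this division. Jordan and Kamgarpour \cite{JK25} weaken the convexity of $S$ and retain concave payoffs. Che, Kim and Kojima \cite{CKK26} weaken the lattice property of the strategy sets, and retain the product form as well as largest and least strategies.

The definition of a supermodular game in \cite{Yu24} places the payoffs on $S$ alone. For real strategies it still makes sense when the sublattice condition is deleted. This suggests a converse question: \emph{which sets are solvable?} We have not found it in the literature.

A \emph{quasi-sublattice} is a set that contains $x\wedge y$ or $x\vee y$ whenever it contains $x$ and $y$. The notion comes from the work of LiCalzi and Veinott on optimization \cite{LV92}. A point of $S$ is \emph{pinned} if no player can leave it alone without leaving $S$. A pinned point is an equilibrium of every game, and a convex body with smooth boundary has none.

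\begin{mainthm}[Theorems \ref{thm:main} and \ref{thm:ball}]
A convex body $S\subset\R^2$ is solvable if and only if it is a quasi-sublattice or has a pinned point. In particular, a disc is solvable. For $n\ge3$, a Euclidean ball in $\R^n$ is not solvable. The negative statements hold already for Lipschitz payoffs with increasing differences on the whole space.
\end{mainthm}

A disc has no least or largest point, and best responses on it can jump downwards. Thus neither Tarski's theorem \cite{Tar55} nor its variants for maps without downward jumps \cite{AD17} apply directly. We prove a new intersection theorem for this purpose.

Call $S$ \emph{hereditarily solvable} if it stays solvable when the players are confined to arbitrary closed sets of strategies, as long as some profile remains feasible. We obtain three more results.
\begin{itemize}
\item A finite subset of $\R^2$ is hereditarily solvable if and only if its bipartite graph has no chordless cycle of length at least six and its matrix avoids four $3\times3$ patterns (Theorem \ref{thm:finite}). This can be tested in polynomial time.
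\item For finite subsets of $\R^3$, the same decision problem is coNP-complete (Theorem \ref{thm:hard}).
\item For a convex body $S\subset\R^n$, the set $S\times S$ is hereditarily solvable if and only if $S$ is closed under meets or closed under joins. All powers of $S$, finite or not, are then hereditarily solvable (Theorem \ref{thm:power}).
\end{itemize}

Section \ref{sec:order} contains two order-theoretic theorems in which no payoff appears. Section \ref{sec:game} fixes the terminology for games and builds games without equilibria. The results above are proved in Section \ref{sec:main}.

\section{Order and uncrossed sets}\label{sec:order}
The space $\R^N$ carries the product order and the product topology. A \emph{convex body} is a compact convex subset of $\R^n$ with nonempty interior.

\begin{df}[Restriction]
A restriction of $S\subset\R^N$ is a nonempty set of the form $S\cap\prod_iA_i$, where every $A_i\subset\R$ is closed.
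\end{df}

\begin{df}[Uncrossed set]
Two points $x,y\in S$ \emph{cross} if they are incomparable and both $x\wedge y$ and $x\vee y$ lie in $S$. A subset of $S$ is uncrossed if no two of its points cross.
\end{df}

Two points of a restriction of $S$ cross in the restriction if and only if they cross in $S$.

Write a convex body in the plane as
\[S=\{(r,c):r\in I,\ l(r)\le c\le u(r)\},\]
where $I$ is a compact interval. The function $l$ is convex, the function $u$ is concave, and both are continuous on $I$.

\begin{lm}\label{lm:Q}
The body $S$ is a quasi-sublattice if and only if there are no $r<r'$ in $I$ with $u(r)>u(r')$ and $l(r)>l(r')$.
\end{lm}
\begin{proof}
Given such $r$ and $r'$, the meet and the join of $(r,u(r))$ and $(r',l(r'))$ are outside $S$. Conversely, let $(r,c'),(r',c)\in S$ with $r<r'$ and $c<c'$. If $(r,c)\notin S$, then $l(r)>c\ge l(r')$. If $(r',c')\notin S$, then $u(r')<c'\le u(r)$.
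\end{proof}

When $S$ is a rectangle, the graph of a map is uncrossed exactly when the map is increasing. In that case the next theorem is Tarski's fixed point theorem for a compact subset of $\R$.

\begin{thm}\label{thm:cross}
Let the convex body $S\subset\R^2$ be a quasi-sublattice. Let $T$ be a restriction of $S$, with projections $T_1$ and $T_2$. Let $\beta:T_1\to T_2$ and $\gamma:T_2\to T_1$ be maps whose graphs
\[B=\{(r,\beta(r)):r\in T_1\},\qquad C=\{(\gamma(c),c):c\in T_2\}\]
are uncrossed subsets of $T$. Then $B\cap C\neq\emptyset$.
\end{thm}
\begin{proof}
Suppose that $B\cap C=\emptyset$. Then $\phi=\gamma\circ\beta$ has no fixed point. By compactness and Zorn's lemma, there is a minimal nonempty closed set $X\subset T_1$ with $\phi(X)\subset X$. Put $a=\min X$ and $b=\max X$, so that $a<b$. Minimality says that
\begin{equation}\label{eq:exit}
\text{no nonempty closed set $X'\subsetneq X$ satisfies $\phi(X')\subset X'$.}
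\end{equation}
The reflection $x\mapsto-x$ preserves all hypotheses and exchanges the upper and lower boundaries of $S$. Hence every step below has a mirror image.

\smallskip\noindent\emph{Step 1. Let $r\in X$ and $s=\phi(r)$. If $s<r$ and $u(s)\le u(r)$, then some $q\in X$ with $q>s$ satisfies $u(q)<\beta(r)\le u(s)$.}

The last inequality holds because $(s,\beta(r))\in S$. Assume that $u(q)\ge\beta(r)$ for all $q\in X$ with $q>s$. By concavity, $u$ is nondecreasing to the left of $s$. Put $p_0=r$, and for each countable ordinal $\alpha>0$ put
\[p_\alpha=\inf_{\eta<\alpha}\phi(p_\eta)\in X.\]
We prove by induction on $\alpha$ that
\begin{equation}\label{eq:ind}
\beta(p_\alpha)\le\beta(p_\eta)\quad\text{and}\quad\phi(p_\alpha)\le\phi(p_\eta)\qquad(\eta<\alpha).
\end{equation}
Since $\phi$ has no fixed point, \eqref{eq:ind} gives $\phi(p_\alpha)<p_\alpha$. So the $p_\alpha$ will form an uncountable strictly decreasing well-ordered sequence of real numbers, which is impossible.

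Fix $\alpha>0$ and write $p=p_\alpha$. The points $(\phi(p_\eta),\beta(p_\eta))$ with $\eta<\alpha$ lie in $S$ and decrease with $\eta$. Their infimum $(p,c)$ therefore lies in $S$. Fix $\eta<\alpha$, and put $e=\beta(p_\eta)$ and $t=\phi(p_\eta)$. We have
\[p\le t<p_\eta,\qquad t\le s,\qquad l(p)\le c\le e\le\beta(r),\qquad u(p)\le u(p_\eta).\]
The last inequality follows from $u(p)\le u(s)\le u(r)$ when $\eta=0$, and from $p\le p_\eta\le s$ otherwise.

Put $d=\beta(p)$. If $d>e$, then $l(p)\le e<d\le u(p)\le u(p_\eta)$ shows that the points $(p,d)$ and $(p_\eta,e)$ of $B$ cross. Hence $d\le e$.

Put $q=\phi(p)=\gamma(d)$, and suppose that $q>t=\gamma(e)$. Then $d<e$. The point $(t,d)$ lies between $(p,d)$ and $(q,d)$, so it is in $S$. Moreover $u(q)\ge e$. Indeed, $u(q)\ge u(t)\ge e$ if $q\le s$, and $u(q)\ge\beta(r)\ge e$ if $q>s$. Thus $(q,e)\in S$, and the points $(t,e)$ and $(q,d)$ of $C$ cross. Hence $q\le t$, which proves \eqref{eq:ind}.

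\smallskip\noindent\emph{Step 2. One has $u(a)=u(b)$ and $l(a)=l(b)$, and $u>u(a)$ on $(a,b)$.}

If $u(a)<u(b)$, let $X'=\{r\in X:u(r)\ge u(b)\}$. If $u$ is constant on $[a,b]$, let $X'=\{b\}$. In either case \eqref{eq:exit} gives $r\in X'$ with $s=\phi(r)\notin X'$. By concavity, $s<r$ and $u(s)\le u(b)\le u(r)$. Then $u\ge u(s)$ on $[s,b]$, contrary to Step 1.

So $u(a)\ge u(b)$, and $u$ is not constant on $[a,b]$. By reflection, $l(a)\ge l(b)$, and $l$ is not constant on $[a,b]$. For $t\in(a,b)$, concavity and convexity now give $u(t)>u(b)$ and $l(t)<l(a)$. By Lemma \ref{lm:Q}, we get $l(t)\le l(b)$ and $u(a)\le u(t)$. Letting $t\to a$ in the first inequality and $t\to b$ in the second finishes the step.

\smallskip\noindent\emph{Step 3. Conclusion.}

By Step 2, $[a,b]\times[l(a),u(a)]\subset S$, and $u\ge u(a)$, $l\le l(a)$ on $[a,b]$. So Step 1 shows that $a\notin\phi(X)$, and its mirror image shows that $b\notin\phi(X)$. Put $d=\beta(a)$ and $t=\gamma(d)$. Then $t\in(a,b)$, and $[a,b]\times\{d\}\subset S$.

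Apply \eqref{eq:exit} to $\{r\in X:u(r)\ge u(t)\}$, which contains $t$ but not $a$. We obtain $r\in X$ such that $s=\phi(r)$ satisfies $u(s)<u(t)\le u(r)$. Put $c=\beta(r)$, so that $(s,c)\in C$. By concavity, $s$ is not between $r$ and $t$.

Suppose that $s<\min\{r,t\}$. Step 1 gives $c>u(a)\ge d$. Since $c\le u(s)<u(t)$, we have $(t,c)\in S$. Also $(s,d)\in S$. So $(s,c)$ and $(t,d)$ cross.

Suppose that $s>\max\{r,t\}$. Lemma \ref{lm:Q} gives $l(r)\le l(s)$ and $l(t)\le l(s)$. The mirror image of Step 1 gives $c<l(a)\le d$. Since $l(t)\le l(s)\le c$, we have $(t,c)\in S$. Again $(s,c)$ and $(t,d)$ cross.

Both cases contradict the hypothesis on $C$.
\end{proof}

We turn to a finite set $S\subset\R^2$. Its \emph{matrix} has a row for each first coordinate and a column for each second coordinate, both listed in increasing order. The entry is $1$ at the points of $S$ and $0$ elsewhere. We also regard $S$ as the edge set of a bipartite graph on the rows and columns. It is \emph{chordal bipartite} if this graph has no chordless cycle of length at least six. Submatrices keep the order of rows and columns. Consider the patterns
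\[
P_1=\begin{pmatrix}1&1&*\\1&0&1\\ *&1&1\end{pmatrix},\quad
P_2=\begin{pmatrix}0&1&1\\1&1&1\\1&1&0\end{pmatrix},\quad
P_3=\begin{pmatrix}1&1&1\\0&1&1\\1&0&1\end{pmatrix},\quad P_4=P_3^{\mathsf T},
\]
where each $*$ is arbitrary.

\begin{ft}[Dyer--Jerrum--M\"uller, {\cite[Lemma 2]{DJM17}}]\label{ft:switch}
In a chordal bipartite graph, any two perfect matchings are joined by a sequence of switches, each exchanging two opposite edges of a $4$-cycle for the other two.
\end{ft}

\begin{ft}[Newman, \cite{New42}]\label{ft:Newman}
Let $\to$ be a relation with no infinite forward chain. Assume that any two immediate successors of an element can reach a common element. Then each class of the equivalence relation generated by $\to$ contains exactly one element without successor.
\end{ft}

\begin{thm}\label{thm:match}
Let $S\subset\R^2$ be finite and chordal bipartite, with no submatrix of the form $P_1,\dots,P_4$. Then every square submatrix of $S$ has at most one uncrossed perfect matching.
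\end{thm}
\begin{proof}
Fix a square submatrix. For perfect matchings, write $M\to M'$ if $M'$ arises from $M$ by replacing two crossing points with their meet and join. This increases $\sum_{x\in M}x_1x_2$, so there is no infinite chain. Every switch is such a step or the inverse of one. By Facts \ref{ft:switch} and \ref{ft:Newman}, it suffices to show that the results of two different steps from $M$ can reach a common matching.

Steps on disjoint pairs commute. Otherwise the two steps involve three points, which span a $3\times3$ submatrix. Denote a matching of this submatrix by the list of the columns used in rows $1,2,3$. As $M$ has at least two inversions, it is $231$, $312$ or $321$ there.

From $231$, the results are $132$ and $213$. The absence of $P_1$ forces the entry $(2,2)$ to be $1$, so both results lead to $123$. The case of $312$ is the transpose.

From $321$, the results are two of $231$, $312$ and $123$.
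\begin{itemize}
\item Let them be $231$ and $312$. The absence of $P_2$ forces a $1$ at $(1,1)$ or at $(3,3)$. Both results lead to $132$ in the first case, and to $213$ in the second.
\item Let them be $231$ and $123$. The absence of $P_3$ forces a $1$ at $(2,1)$ or at $(3,2)$. Accordingly, $231\to213\to123$ or $231\to132\to123$.
\item The case of $312$ and $123$ is the transpose of the previous one, with $P_4$ in place of $P_3$.\qedhere
\end{itemize}
\end{proof}

\begin{rk}
The case analysis is Buchberger's criterion for the $2\times2$ minors contained in $S$, for a prescribed order of rows and columns. Ohsugi and Hibi \cite{OH99} showed that for a chordal bipartite graph these minors form a Gr\"obner basis under a suitably chosen term order.
\end{rk}

\section{Games on a feasible set}\label{sec:game}
For $x\in S$, put $S_i(x_{-i})=\{y_i\in\R:(y_i,x_{-i})\in S\}$. The following is the scalar case of \cite[Definition 3.8]{Yu24}, with the semicontinuity assumed there and without the sublattice condition.

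\begin{df}\label{df:game}
A \emph{game} on a nonempty compact set $S\subset\R^N$ is a family of functions $f_i:S\to\R$ such that, for every $i\in N$:
\begin{itemize}
\item for every $x\in S$, the function $f_i(\cdot,x_{-i})$ is upper semicontinuous on $S_i(x_{-i})$;
\item whenever $y<y'$, $t\le t'$ and $\{y,y'\}\times\{t,t'\}\subset S$, one has
\[f_i(y',t)-f_i(y,t)\le f_i(y',t')-f_i(y,t').\]
\end{itemize}
An \emph{equilibrium} is a point $x\in S$ such that each $x_i$ maximizes $f_i(\cdot,x_{-i})$ on $S_i(x_{-i})$. The set $S$ is \emph{solvable} if every game on it has an equilibrium. It is \emph{hereditarily solvable} if all its restrictions are solvable.
\end{df}

\begin{lm}\label{lm:BR}
In a two-player game on a compact set $T$, each player has a largest best response to each strategy of the other, and the graph of this map is uncrossed.
\end{lm}
\begin{proof}
Existence follows from compactness and upper semicontinuity. Let $\beta$ be the map of player $2$. Suppose that $(r,\beta(r))$ and $(r',\beta(r'))$ cross, with $r<r'$. Against $r$, the strategy $\beta(r)$ is at least as good as the smaller strategy $\beta(r')$. By increasing differences, the same holds against $r'$. This contradicts the maximality of $\beta(r')$. Player $1$ is treated in the same way.
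\end{proof}

The next examples use the two tables
\[w_\pm=\begin{pmatrix}1&1&\pm1\\0&0&0\\-1&2&2\end{pmatrix}.\]
The row is the rank of a player's own strategy, and the column is the rank of another player's strategy. Both tables have increasing differences.

\begin{eg}\label{eg:two}
Each of $P_1,\dots,P_4$ carries a game without equilibrium.

On $P_2$, give both players the table $w_+$. The unique feasible best response to rank $k$ is rank $k+1$ modulo $3$. No two ranks are best responses to each other.

On $P_1$ and $P_3$, take respectively the payoff pairs $(f_1,f_2)$ below, omitting the starred entries of $P_1$ if they are infeasible:
\[
\begin{pmatrix}(1,2)&(1,1)&(0,0)\\(2,0)&-&(1,1)\\(0,0)&(0,2)&(2,1)\end{pmatrix},\qquad
\begin{pmatrix}(2,1)&(1,2)&(0,0)\\-&(2,0)&(1,1)\\(0,1)&-&(2,0)\end{pmatrix}.
\]
The payoffs have increasing differences on every feasible rectangle. The best responses of players $1$ and $2$ form the disjoint matchings $213$ and $132$ in the first game, and $123$ and $231$ in the second. For $P_4$, exchange the players.
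\end{eg}

\begin{eg}\label{eg:three}
Three players, indexed modulo $3$, choose from $\{-3,0,4\}$ subject to $x_1^2+x_2^2+x_3^2\le26$. Thus a profile is feasible if and only if it contains a $0$ and at most one $4$. Player $i$ receives $w_-$ against the strategy of player $i-1$. Up to rotation, all feasible profiles appear below, each with a feasible profitable deviation:
\[
\begin{array}{ll}
(x_1,0,0)\to(x_1,0,-3),\qquad&(-3,-3,0)\to(4,-3,0),\\
(4,-3,0)\to(4,0,0),&(-3,4,0)\to(-3,0,0).
\end{array}
\]
Hence there is no equilibrium.
\end{eg}

\begin{eg}\label{eg:four}
Four players, indexed modulo $4$, choose from $\{0,1\}$. The constraints are $(x_1,x_3)\ne(1,1)$ and $(x_2,x_4)\ne(0,0)$. Player $i$ gets $1$ if $x_i=x_{i-1}$, and $0$ otherwise.

Suppose that $x$ is an equilibrium. It is not constant, so some player is at $0$ with predecessor at $1$. This player must be unable to move, and so is odd. By symmetry it is player $1$, and then $x_1=0$, $x_3=x_4=1$. Some other player is at $1$ with predecessor at $0$, and must likewise be even. This can only be player $2$. But player $2$ is free to move, since $x_4=1$. So there is no equilibrium.
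\end{eg}

We need to pass from finite games to games on convex bodies. Let $A=\prod_{i=1}^nA_i\subset\R^n$ be finite, and let $g_i:A\to\R$ have increasing differences on all of $A$. Extend $g_i$ to $\bar g_i:\R^n\to\R$ one variable at a time, linearly between consecutive points of $A_j$ and constantly beyond its extreme points. For $M>0$, let $G_M$ be the game with payoffs
\[f_i(x)=\bar g_i(x)-M\dist(x_i,A_i).\]
These functions are Lipschitz. They have increasing differences on $\R^n$, since each interpolation step preserves this property.

\begin{lm}\label{lm:embed}
Let $S\subset\R^n$ be compact. Assume that $A\cap S$ is nonempty and lies in the interior of $S$, and that $(g_i)$ has no equilibrium on $A\cap S$.
\begin{enumerate}
\item If $x$ is an equilibrium of $G_M$ on $S$ and $S_i(x_{-i})$ meets $A_i$, then $\dist(x_i,A_i)\le2\max|g_i|/M$.
\item No sequence $x^M$ of equilibria of $G_M$ on $S$, with $M\to\infty$, converges to a point of $A$.
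\end{enumerate}
\end{lm}
\begin{proof}
For (1), compare $x_i$ with a feasible strategy in $A_i$. For (2), suppose that $x^M\to x\in A$. Then $x\in S$. Take $y_i\in A_i$ with $(y_i,x_{-i})\in S$. This point is interior, so $(y_i,x^M_{-i})\in S$ for large $M$. Hence
\[\bar g_i(y_i,x^M_{-i})\le f_i(x^M)\le\bar g_i(x^M).\]
In the limit, $x$ is an equilibrium of $(g_i)$ on $A\cap S$, a contradiction.
\end{proof}

\section{Main results}\label{sec:main}
We begin with two players.

\begin{thm}\label{thm:main}
Let $S\subset\R^2$ be a convex body.
\begin{enumerate}
\item The set $S$ is hereditarily solvable if and only if it is a quasi-sublattice.
\item If $S$ is not a quasi-sublattice and has no pinned point, then some game on $S$ has no equilibrium. Its payoffs can be chosen Lipschitz with increasing differences on $\R^2$.
\end{enumerate}
Consequently, $S$ is solvable if and only if it is a quasi-sublattice or has a pinned point.
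\end{thm}

The proof of necessity rests on the following lemma.

\begin{lm}\label{lm:P2}
If a convex body $S\subset\R^2$ is not a quasi-sublattice, then there are $r_1<r_2<r_3$ and $c_1<c_2<c_3$ such that $(r_1,c_1)$ and $(r_3,c_3)$ are outside $S$, and the other seven points $(r_j,c_k)$ are interior to $S$.
\end{lm}
\begin{proof}
By Lemma \ref{lm:Q}, there are $r_1<r_3$ with $u(r_1)>u(r_3)$ and $l(r_1)>l(r_3)$. By continuity, we may take them in the interior of $I$, so that $l(r_1)<u(r_1)$. If $u(r_3)\le l(r_1)$, replace $r_3$ by a point $s\in(r_1,r_3)$ with $l(r_1)<u(s)<u(r_1)$. Convexity gives $l(s)<l(r_1)$. So we may assume that
\[l(r_3)<l(r_1)<u(r_3)<u(r_1).\]
Any $r_2\in(r_1,r_3)$ has $l(r_2)<l(r_1)$ and $u(r_2)>u(r_3)$. It remains to choose
\[\max\{l(r_2),l(r_3)\}<c_1<l(r_1)<c_2<u(r_3)<c_3<\min\{u(r_1),u(r_2)\}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
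Let $S$ be a quasi-sublattice, and consider a game on a restriction of $S$. By Lemma \ref{lm:BR} and Theorem \ref{thm:cross}, the graphs of the largest best responses meet. A common point is an equilibrium.

Now assume that $S$ is not a quasi-sublattice. Take $A_1=\{r_1,r_2,r_3\}$ and $A_2=\{c_1,c_2,c_3\}$ from Lemma \ref{lm:P2}. The restriction of $S$ to $A=A_1\times A_2$ has matrix $P_2$. By Example \ref{eg:two}, it is not solvable. This proves (1).

For (2), form the games $G_M$ from the tables $w_+$ on $A$. Suppose that every $G_M$ has an equilibrium $x=(r,c)$ on $S$.

We claim that $r\in[r_1,r_3]$ or $c\in[c_1,c_3]$. If not, put $v=(r_2,c_2)-x$. Player $i$ would gain from a small move in the direction of $v_i$, so no such move is feasible. Since $x$ is not pinned, some player, say player $1$, can move in the opposite direction. That is, $x-\epsilon(v_1,0)\in S$ for some $\epsilon>0$. By convexity, $S$ contains
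\[\frac{1}{1+\epsilon}\bigl(x-\epsilon(v_1,0)\bigr)+\frac{\epsilon}{1+\epsilon}(x+v)=x+\frac{\epsilon}{1+\epsilon}(0,v_2).\]
So player $2$ can move in the direction of $v_2$. This contradiction proves the claim.

If $r\in[r_1,r_3]$, then $(r,c_2)\in S$. By Lemma \ref{lm:embed}(1), $\dist(c,A_2)=O(1/M)$. The three points $(r_2,c_k)$ are interior, so $(r_2,c)\in S$ for large $M$. Hence $\dist(r,A_1)=O(1/M)$ as well. The case $c\in[c_1,c_3]$ is symmetric. So a subsequence of the equilibria converges to a point of $A$, contrary to Lemma \ref{lm:embed}(2).
\end{proof}

\begin{cor}\label{cor:ellipse}
For $|\rho|<1$, the ellipse $\{x_1^2-2\rho x_1x_2+x_2^2\le1\}$ is solvable if and only if $\rho\ge0$.
\end{cor}
\begin{proof}
An ellipse has no pinned point. Let $h$ be the quadratic form. If $\rho\ge0$, then $h(x\wedge y)+h(x\vee y)\le h(x)+h(y)$, so the ellipse is a quasi-sublattice. If $\rho<0$, take $t>0$ with $h(t,-t)=1$. The points $\pm(t,-t)$ are feasible, while their meet and join are not.
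\end{proof}

\begin{rk}
On $[0,1]^2$, each of the constraints $x_1+x_2\ge\frac12$ and $x_1+x_2\le\frac32$ defines a solvable set. By Theorem \ref{thm:main}, the two together do not.
\end{rk}

Players who do not share the constraint can be added freely.

\begin{cor}\label{cor:free}
Let the convex body $S\subset\R^2$ be a quasi-sublattice. Let $Z=\prod_{k\in K}Z_k$ be any product of nonempty compact subsets of $\R$. Then $S\times Z$ is solvable.
\end{cor}
\begin{proof}
Fix a game. For $(r,c)\in S$, the largest best responses of the players in $K$ form an increasing self-map of $Z$, which also increases with $(r,c)$. By Tarski's theorem it has a largest fixed point $z(r,c)$, and this point increases with $(r,c)$.

Let $b(r,c)$ be the largest best response of player $2$ to $(r,z(r,c))$. Then $b(r,\cdot)$ is an increasing self-map of $[l(r),u(r)]$. Let $\beta(r)$ be its largest fixed point. Define $\gamma$ likewise for player $1$.

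Suppose that $(r,c')$ and $(r',c)$ are crossing points of the graph of $\beta$, with $r<r'$ and $c<c'$. Put $e=b(r',c')$. We have $e\ge b(r',c)=c$. We also have $e<c'$, because $c'$ exceeds the largest fixed point of $b(r',\cdot)$. So $(r,e)\in S$, and $c'$ is at least as good as $e$ against $(r,z(r,c'))$. By increasing differences, the same holds against $(r',z(r',c'))$. This contradicts the definition of $e$.

Thus both graphs are uncrossed, and by Theorem \ref{thm:cross} they share a point $(r,c)$. Then $(r,c,z(r,c))$ is an equilibrium.
\end{proof}

For finite sets, no convexity is needed.

\begin{thm}\label{thm:finite}
For a nonempty finite set $S\subset\R^2$, the following are equivalent.
\begin{enumerate}
\item The set $S$ is hereditarily solvable.
\item The set $S$ is chordal bipartite and has no submatrix of the form $P_1,\dots,P_4$.
\item Every square submatrix of $S$ has at most one uncrossed perfect matching.
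\end{enumerate}
These conditions can be tested in polynomial time.
\end{thm}
\begin{proof}
Assume (1). Example \ref{eg:two} excludes the four patterns. Suppose that a restriction is a chordless cycle of length at least six. Its edges form two disjoint perfect matchings. Take their indicator functions as the two payoffs. The restriction contains no rectangle, so this is a game, and it has no equilibrium. Hence (2) holds.

By Theorem \ref{thm:match}, (2) implies (3).

Assume (3), and consider a game on a restriction, with largest best responses $\beta$ and $\gamma$. Let $R$ be a periodic orbit of $\gamma\circ\beta$. Then $\beta:R\to\beta(R)$ and $\gamma:\beta(R)\to R$ are bijections. By Lemma \ref{lm:BR}, their graphs are uncrossed perfect matchings of the same submatrix. They coincide by (3), and their points are equilibria.

Finally, chordal bipartite graphs are recognized in polynomial time \cite{Lub87}, and the patterns have fixed size.
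\end{proof}

\begin{rk}
Equilibrium-free bimatrix games have been studied through forbidden subgames, for example in \cite{BEG16}. There every profile is feasible and the forbidden configurations concern the payoffs. In Theorem \ref{thm:finite} they concern the constraint alone.
\end{rk}

Both classifications break down when three players share the constraint. A Euclidean ball is a quasi-sublattice in every dimension, because
\[|x\wedge y|^2+|x\vee y|^2=|x|^2+|y|^2.\]

\begin{thm}\label{thm:ball}
For $n\ge3$, every closed Euclidean ball of positive radius in $\R^n$ carries a game without equilibrium. Its payoffs can be chosen Lipschitz with increasing differences on $\R^n$.
\end{thm}
\begin{proof}
After a translation and a dilation, the ball is $S=\{|x|^2\le26\}$. For $i\le3$, take $A_i$ and $g_i$ from Example \ref{eg:three}. For $i>3$, take $A_i=\{0\}$ and $g_i=0$. Points of $A\cap S$ have $|x|^2\le25$, so Lemma \ref{lm:embed} applies. The strategy $0$ is always feasible. By part (1) of the lemma, every equilibrium of $G_M$ is within $O(1/M)$ of $A$. By part (2), there is none for large $M$.
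\end{proof}

The next reduction adapts the problem of paths with forbidden pairs \cite{GMO76}.

\begin{thm}\label{thm:hard}
It is coNP-complete to decide whether an explicitly listed finite set $S\subset\mathbb Z^3$ is hereditarily solvable. This remains true when the third player has only two strategies.
\end{thm}
\begin{proof}
A negative answer is certified by a restriction together with a unilateral deviation from each of its points. Linear programming decides whether some game makes all these deviations profitable. So the problem is in coNP.

Take a 3-CNF formula with $m\ge3$ clauses, indexed modulo $m$. Two distinct occurrences of literals \emph{conflict} if they belong to the same clause or are complementary. Let $L$ be the number of occurrences plus $2$. Call the three coordinates row, column and level.

Introduce a row $h_k$ for each clause $k$. For each occurrence $e$ in clause $k$, introduce new rows $r_1,\dots,r_L$ and new columns $c_0,\dots,c_L$. Put in $S$ the \emph{route} of $e$:
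\begin{gather*}
(h_k,c_0,0),\ (r_1,c_0,0),\ (r_1,c_0,1),\ (r_1,c_1,1),\ (r_2,c_1,1),\ (r_2,c_1,0),\\
(r_2,c_2,0),\ (r_3,c_2,0),\ \dots,\ (r_L,c_L,0),\ (h_{k+1},c_L,0).
\end{gather*}
For each conflicting pair $\{e,e'\}$, add a \emph{marker} $(r,c,1)$. Here $r$ is a row $r_j$ of $e$, and $c$ is a column $c_{j'}$ of $e'$, with $j,j'\ge3$. Use no row or column for two markers.

The cells $(r_1,c_0)$ and $(r_2,c_1)$ of all routes have pairwise distinct rows and pairwise distinct columns. Number the rows and columns so that these cells form an antichain.

Every marker is pinned. Two points of $S$ differ in exactly one coordinate if and only if they are consecutive on a route or lie in the same row $h_k$.

Suppose that the formula is satisfiable. Choose a true occurrence in each clause, and restrict the players to the strategies used by the chosen routes. No marker remains, so the restriction is a single cycle of unilateral moves. Orient it. For each move, give the mover payoff $1$ at its head, and let all other payoffs be $0$. Each pair of rows, and each pair of columns, occurs in at most one move. The moves of player $3$ occur at pairwise incomparable cells. So increasing differences hold vacuously, and we have a game without equilibrium.

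Conversely, suppose that a game on a restriction $T$ has no equilibrium. Then $T$ contains no marker. Starting anywhere, repeatedly let a player who is not at a best response move to one. The same player never moves twice in a row. So the walk neither reverses on a route nor makes two consecutive moves in a row $h_k$. From some time on, it therefore traverses whole routes, passing from each to a different one in some row $h_k$.

No two of these routes conflict, since otherwise $T$ would contain their marker. In particular, successive routes belong to different clauses, so the walk goes around all the clauses. It selects an occurrence in each clause, no two of them complementary. Hence the formula is satisfiable.
\end{proof}

For an arbitrary number of players, there is again an exact answer if the constraint may be imposed on several disjoint groups. One half of the sublattice condition is then necessary and sufficient.

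\begin{thm}\label{thm:power}
For a convex body $S\subset\R^n$, the following are equivalent.
\begin{enumerate}
\item The set $S\times S$ is hereditarily solvable.
\item For every nonempty set $K$, the set $S^K$ is hereditarily solvable.
\item The set $S$ is closed under meets, or it is closed under joins.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (2) implies (1).

Assume (3). By reflection, we may assume that $S$ is closed under meets. We use the ascent argument of Tarski and Topkis. Fix a game on a restriction $T$ of $S^K$. Let $P$ be the set of points of $T$ at which no player gains by a feasible move downwards. Being compact and closed under meets, $T$ has a least element, and this element is in $P$.

Let $x$ be the supremum of a nonempty chain in $P$. Then $x\in T$. Let $z_i<x_i$ with $(z_i,x_{-i})\in T$. For $y$ in the chain with $y_i>z_i$, we have
\[(z_i,y_{-i})=(z_i,x_{-i})\wedge y\in T,\]
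and $(y_i,x_{-i})\in T$ by convexity of $S$. Since $f_i(y)\ge f_i(z_i,y_{-i})$, increasing differences give $f_i(y_i,x_{-i})\ge f_i(z_i,x_{-i})$. Letting $y_i$ increase to $x_i$, we get $f_i(x)\ge f_i(z_i,x_{-i})$. So $x\in P$.

By Zorn's lemma, $P$ has a maximal element $x$. Suppose that some player $i$ has a best response $y_i$ that is strictly better than $x_i$. Then $y_i>x_i$. Put $y=(y_i,x_{-i})$. If $j\ne i$, $z_j<x_j$ and $(z_j,y_{-j})\in T$, then
\[(z_j,x_{-j})=(z_j,y_{-j})\wedge x\in T.\]
So $f_j(x)\ge f_j(z_j,x_{-j})$, and hence $f_j(y)\ge f_j(z_j,y_{-j})$. Thus $y\in P$, contrary to maximality. Therefore $x$ is an equilibrium, and (2) holds.

Finally, assume that (3) fails. A half-space $\{\nu\cdot x\le\kappa\}$ is closed under meets if $\nu$ has at most one negative entry (compare \cite{CV72}). Indeed, if $\nu_k\ge0$ for all $k\ne j$ and $x_j\le y_j$, then $\nu\cdot(x\wedge y)\le\nu\cdot x$. By \cite[Theorem 18.8]{Roc70}, $S$ is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique. As $S$ is not closed under meets, the outer normal $\nu$ at some such point $z$ has two negative entries $\nu_i$ and $\nu_j$.

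Put $v=e_i/|\nu_i|$ and $v'=e_j/|\nu_j|$, where $e_i,e_j$ are coordinate vectors. Every direction $d$ with $\nu\cdot d<0$ points from $z$ into $S$. So for small $\epsilon>0$, the rectangle with corners
\[z-\epsilon v,\qquad z+\epsilon v,\qquad z-\epsilon v+2\epsilon v',\qquad z+\epsilon v+2\epsilon v'\]
has exactly its least corner outside $S$. Since $S$ is not closed under joins either, a second such rectangle has exactly its largest corner outside $S$. Restrict one factor of $S\times S$ to the corners of each rectangle. The result is the feasible set of Example \ref{eg:four}, together with players who have a single strategy. So (1) fails.
\end{proof}

\begin{rk}
For the sets $S^K$ in Theorem \ref{thm:power}, existence with infinitely many players needs neither the joint continuity of the payoffs nor the lower semicontinuity of the constraints assumed in \cite[Theorem 4.12]{Yu24}. That theorem, on the other hand, allows non-scalar strategies and non-convex sublattices.
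\end{rk}

\begin{rk}
The lattice structure in Fact \ref{ft:Topkis} admits no such relaxation. Suppose that the equilibria form a lattice for every game on every restriction of $S$. Given $x,y\in S$, take zero payoffs on $S\cap\prod_i\{x_i,y_i\}$. The only possible upper bound of $x$ and $y$ there is $x\vee y$, and the only possible lower bound is $x\wedge y$. So $S$ is a sublattice.
\end{rk}

\begin{rk}
We do not classify the solvable convex bodies in $\R^n$ for $n\ge3$. They include those closed under meets or under joins, and the products of a planar quasi-sublattice with a box. By Theorem \ref{thm:ball}, they do not include all quasi-sublattices.
\end{rk}

\end{document}
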